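# A Short Proof of the Dual Representation of Channel Capacity for a Generalized Information Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Teboulle represented the generalized capacity of a finite channel as the value of an unconstrained minimax problem. We derive their theorem from a single difference quotient, without any duality, separation or minimax theorem. The convex function that generates the information measure need only be continuous on [0,1] and differentiable on (0,1], with derivative tending to −∞ at 0. The primal and dual values agree for every finite channel. The dual infimum is attained exactly when every output letter can occur, a condition missing from the original statement.

Key words: channel capacity, generalized information measure, dual representation, elementary proof.

## 1. INTRODUCTION

The capacity of a discrete channel, as defined by Shannon [9], is the largest mutual information between its input and output. Replacing $t\log t$ in the mutual information by another convex function $\phi$ gives the measure of Burbea and Rao [2], and with it a generalized capacity $C_\phi$. Ben-Tal and Teboulle [1, Theorem 3.1] computed the Lagrangian dual of the program defining $C_\phi$ and showed that it has the same value. Their proof invokes the strong duality theorem of convex programming twice. Related representations of capacity as a radius are found in Meister and Oettli [7], Gallager [3] and Kemperman [5] for Shannon's measure, and in Harremoës [4] for Bregman divergences.

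Here the whole theorem is obtained from one inequality, which says that moving an optimal input distribution towards a single letter cannot improve it. Applied to the noiseless channel, the inequality computes the dual objective. Applied to the given channel, it closes the duality gap. Perturbing an optimal input is a classical device, credited in Section 2. The simplification is that one such computation does the work of both duality arguments, including the treatment of the boundary.

One assertion of [1] needs a correction. The dual infimum is said there to be attained whenever the primal problem is feasible. This fails if the channel matrix has a zero row. We prove attainment in all other cases, and the rest of the theorem for all finite channels.

Section 2 sets out the problem and the existing proofs. Section 3 proves the theorem and deduces the other two duality results of [1]. Section 4 gives an example of non-attainment, and Section 5 concludes with an extension to constrained inputs.

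## 2. THE CAPACITY PROBLEM AND EARLIER PROOFS

Let $\mathbf P_m$ be the set of probability vectors in $\mathbb R^m$. A channel is an $n\times m$ matrix $Q=(Q_{kj})$ whose columns $Q_j$ lie in $\mathbf P_n$. A zero row corresponds to an output letter that is never received.

Throughout, $\phi$ is a real convex function on an interval $J\supseteq[0,1]$, and

$$\phi \text{ is continuous on } [0,1],\qquad \phi \text{ is differentiable on } (0,1],\qquad \lim_{s\downarrow0}\phi'(s)=-\infty. \tag{2.1}$$

At 1 a finite left derivative is enough. These conditions hold for the class $\Phi$ of [1], where $\phi(0)$ is understood as the limit at 0, as in $0\log0=0$. That class also requires strict convexity, two continuous derivatives and a normalization.

Put $F(q)=\sum_k\phi(q_k)$ and $b_j=F(Q_j)$. The generalized capacity is

$$(P_\phi)\qquad C_\phi=\max\{\,b\cdot p-F(q)\;:\;p\in\mathbf P_m,\ q\in\mathbf P_n,\ q=Qp\,\}.$$

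The maximum exists because the objective is continuous and the feasible set is nonempty and compact.

Let $\phi^*(y)=\sup_{t\in J}\{ty-\phi(t)\}$. The only fact about convexity that we need is that the graph of $\phi$ lies above its tangents. Together with the definition of $\phi^*$ it gives, for $t\in[0,1]$,

$$ty-\phi(t)\le\phi^*(y),\quad\text{with equality if } t>0 \text{ and } y=\phi'(t). \tag{2.2}$$

It also gives

$$\frac{\phi(s)-\phi(0)}{s}\le\phi'(s)\longrightarrow-\infty\qquad(s\downarrow0). \tag{2.3}$$

The earlier arguments known to us are of two kinds.

The first kind quotes a general theorem. In [1], Lagrangian duality is applied once to the constraint $\sum_kq_k=1$, to compute the dual objective, and again to $q=Qp$. A theorem on partial minimization supplies the convexity of the dual objective. Fenchel's duality theorem or a minimax theorem could be used instead, but the main difficulty would still lie in the quoted result.

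The second kind is direct and leads to the radius formula (Corollary 3.1 below). For Shannon's measure, Gallager [3, Theorems 4.4.1 and 4.5.1] establishes optimality conditions on a simplex and then evaluates the partial derivatives of the mutual information. This is the closest antecedent of our proof: for Shannon capacity, inequality (3.3) below is essentially the necessity half of his conditions. The proof presented by Polyanskiy and Wu [8, Chapter 4] mixes the optimal input with another one, as we do. It then uses a decomposition identity for relative entropy and lower semicontinuity. For Bregman divergences with a continuously differentiable generator, Harremoës [4, Lemma 8 and Theorem 9] uses the analogous identity, a projection inequality, and a further perturbation of the center.

These direct arguments do not compute the Lagrangian dual of $(P_\phi)$. The proof below does, and it needs no divergence identity, semicontinuity or projection. Its choice of a gradient as the dual vector is standard in optimization; see for instance Lacoste-Julien et al. [6, Appendix D].

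## 3. THE DUALS OF THE GENERALIZED CAPACITY PROBLEM

The Lagrangian of $(P_\phi)$ and its dual objective are

$$L(p,q,v)=b\cdot p-F(q)+v\cdot(q-Qp),\qquad h(v)=\max_{p\in\mathbf P_m,\;q\in\mathbf P_n}L(p,q,v).$$

As in [1], define

$$f(v)=\inf_{\eta\in\mathbb R}\Big\{\eta+\sum_k\phi^*(v_k-\eta)\Big\},\qquad \ell(v)=\max_j\{b_j-v\cdot Q_j\}. \tag{3.1}$$

At feasible points $L$ equals the primal objective, and a linear function on $\mathbf P_m$ is largest at a vertex. Hence, for every $v\in\mathbb R^n$,

$$C_\phi\le h(v)=\max_{x\in\mathbf P_n}\{v\cdot x-F(x)\}+\ell(v). \tag{3.2}$$

**Theorem 3.1.** *Let $Q$ be a finite channel and let the convex function $\phi$ satisfy (2.1).*

*(i) We have $h=f+\ell$, so the dual of $(P_\phi)$ is*

$$(D_\phi)\qquad \inf_{v\in\mathbb R^n}\{f(v)+\ell(v)\}.$$

*(ii) The value of $(D_\phi)$ is $C_\phi$.*

*(iii) The infimum is attained if and only if $Q$ has no zero row. In that case every solution $(\bar p,\bar q)$ of $(P_\phi)$ has all $\bar q_k>0$, and $v_k=\phi'(\bar q_k)$ defines a minimizer.*

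**Proof.** *Step 1: the basic inequality.* Let $W$ be any channel and $c$ any real vector indexed by its inputs. Let $p$ maximize $c\cdot p-F(Wp)$ over probability vectors, and put $q=Wp$. Choose a real vector $w$ with $w_k=\phi'(q_k)$ whenever $q_k>0$. We claim that $q_k>0$ unless row $k$ of $W$ is zero, and that

$$c_j-w\cdot W_j\le c\cdot p-w\cdot q\qquad\text{for all } j. \tag{3.3}$$

Let $e_j$ be the $j$-th unit vector and $0<t\le1$. The input $(1-t)p+te_j$ is no better than $p$, so

$$c_j-c\cdot p\;\le\;\sum_k\frac{\phi\big(q_k+t(W_{kj}-q_k)\big)-\phi(q_k)}{t}.$$

Let $t\downarrow0$. If $q_k=0<W_{kj}$, the $k$-th term tends to $-\infty$ by (2.3). Otherwise it tends to the finite number $w_k(W_{kj}-q_k)$. The left side is a fixed real number, so the first case occurs for no $j$ and $k$. This proves the claim about $q_k$, and the limiting inequality is (3.3).

*Step 2: the noiseless channel.* Fix $v\in\mathbb R^n$. For all $x\in\mathbf P_n$ and $\eta\in\mathbb R$, (2.2) gives

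$$v\cdot x-F(x)=\eta+\sum_k\big[(v_k-\eta)x_k-\phi(x_k)\big]\le\eta+\sum_k\phi^*(v_k-\eta). \tag{3.4}$$

Let $x$ maximize the left side, and apply Step 1 with $W$ the identity matrix and $c=v$. It shows that all $x_k>0$, and that none of the numbers $v_k-\phi'(x_k)$ exceeds their average with weights $x_k$. These numbers therefore have a common value $\eta$:

$$v_k-\eta=\phi'(x_k)\qquad\text{for all } k. \tag{3.5}$$

For this $x$ and $\eta$, (3.4) is an equality by (2.2). Thus $\max_x\{v\cdot x-F(x)\}=f(v)$, and (i) follows from (3.2).

*Step 3: the given channel.* Let $(\bar p,\bar q)$ solve $(P_\phi)$, and suppose that $Q$ has no zero row. By Step 1 with $W=Q$ and $c=b$, all $\bar q_k>0$. Put $v_k=\phi'(\bar q_k)$. Inequality (3.3), and the choice $\eta=0$ in (3.1), give

$$\ell(v)\le b\cdot\bar p-v\cdot\bar q,\qquad f(v)\le\sum_k\phi^*(v_k)=v\cdot\bar q-F(\bar q). \tag{3.6}$$

Adding, we get $h(v)\le C_\phi$. By (3.2), $v$ is a minimizer and the minimum is $C_\phi$. The theorem is now proved for channels without zero rows.

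*Step 4: zero rows.* Suppose that $Q$ has $z\ge1$ zero rows. On the other rows $\bar q_k>0$ by Step 1, and we keep $v_k=\phi'(\bar q_k)$. On the zero rows $\bar q_k=0$, and we put $v_k=\phi'(s)$, with $s>0$ so small that $\phi'(s)\le0$. On these rows $\phi^*(v_k)=s\phi'(s)-\phi(s)\le-\phi(s)$.

The bound on $\ell(v)$ in (3.6) is unchanged, and the bound on $f(v)$ holds with $z(\phi(0)-\phi(s))$ added to $v\cdot\bar q-F(\bar q)$. Hence

$$h(v)\le C_\phi+z\big(\phi(0)-\phi(s)\big).$$

Letting $s\downarrow0$ proves (ii).

Finally, if $h(v)=C_\phi$ for some $v$, then $(\bar p,\bar q)$ maximizes $L(\cdot,\cdot,v)$, so $\bar q$ maximizes $v\cdot x-F(x)$ on $\mathbf P_n$. By Step 2 all $\bar q_k>0$, which is impossible when $Q$ has a zero row. □

The other two duality results of [1] follow from the same formulas. The first recovers a primal solution from a dual one.

**Theorem 3.2.** *Let $\phi$ be strictly convex and satisfy (2.1), and let $\psi$ be the inverse of the restriction of $\phi'$ to $(0,1]$. Suppose that $\bar v$ solves $(D_\phi)$. Then the equation $\sum_k\psi(\bar v_k-\eta)=1$ has exactly one solution $\bar\eta$, and the optimal output distribution is*

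$$\bar q_k=\psi(\bar v_k-\bar\eta),\qquad k=1,\dots,n.$$

*The optimal inputs are the solutions of the linear program $\max\{b\cdot p: p\in\mathbf P_m,\ Qp=\bar q\}$.*

**Proof.** As at the end of Step 4, any optimal $\bar q$ maximizes $\bar v\cdot x-F(x)$. By (3.5), $\bar q_k=\psi(\bar v_k-\bar\eta)$ for some $\bar\eta$, and these numbers sum to 1. Since $\psi$ is strictly increasing, $\bar\eta$ is unique. Fixing $q=\bar q$ in $(P_\phi)$ leaves the stated linear program. □

**Corollary 3.1.** *Let the convex function $\phi$ satisfy (2.1), and let $Q$ have no zero row. Then*

$$C_\phi=\min_{y}\ \max_j\sum_k\big[\phi(Q_{kj})-\phi(y_k)-\phi'(y_k)(Q_{kj}-y_k)\big], \tag{3.7}$$

*where $y$ ranges over the strictly positive vectors of $\mathbf P_n$.*

**Proof.** Put $v_k=\phi'(y_k)$. Then (3.4) is an equality at $x=y$, $\eta=0$, so $f(v)=v\cdot y-F(y)$. The maximum in (3.7) is therefore $f(v)+\ell(v)$. By Theorem 3.1 this is at least $C_\phi$, with equality at $y=\bar q$. □

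## 4. A CHANNEL WITH NO DUAL SOLUTION

The exception in Theorem 3.1(iii) already arises for Shannon's measure.

**Example 4.1.** Let $\phi(t)=t\log t$ on $[0,\infty)$. Then $\phi^*(y)=e^{y-1}$ and $f(v)=\log\sum_ke^{v_k}$. Take

$$Q=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}.$$

Problem $(P_\phi)$ is feasible and $C_\phi=\log2$. Yet for every $v\in\mathbb R^3$,

$$f(v)+\ell(v)=\log\big(e^{v_1}+e^{v_2}+e^{v_3}\big)-\min(v_1,v_2)>\log2.$$

In [1] attainment is inferred from feasibility and the linearity of the constraints. The usual duality theorem also asks for a feasible point in the relative interior of $\mathbf P_m\times\mathbf P_n$, and a zero row rules this out. The omission is harmless in applications, since deleting zero rows does not change $C_\phi$.

## 5. CONCLUSIONS AND AN EXTENSION

The proof of Theorem 3.1 uses three facts: a continuous function on a simplex has a maximum, a convex function lies above its tangents, and a derivative is a limit of difference quotients.

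The same argument handles the input constraints mentioned at the end of [1]. Let $\phi$ satisfy (2.1), and let $S\subseteq\mathbf P_m$ be a compact convex set containing an input whose output distribution is strictly positive. In Step 1, maximize over $S$ and replace $e_j$ by an arbitrary $r\in S$. Taking for $r$ the input just mentioned shows that all $\bar q_k>0$. With $v_k=\phi'(\bar q_k)$, the limit then gives $b\cdot r-v\cdot Qr\le b\cdot\bar p-v\cdot\bar q$ for every $r\in S$. Steps 2 and 3 now yield

$$\max_{p\in S}\{b\cdot p-F(Qp)\}=\min_{v\in\mathbb R^n}\Big\{f(v)+\max_{r\in S}\,(b\cdot r-v\cdot Qr)\Big\}.$$

## References

[1] Ben-Tal, A. and Teboulle, M. (1986). "Extension of some results for channel capacity using a generalized information measure", Technical Report 86-38, Department of Industrial and Operations Engineering, University of Michigan.

[2] Burbea, J. and Rao, C.R. (1982). "On the convexity of some divergence measures based on entropy functions", IEEE Trans. Inform. Theory, 28, pp. 489-495.

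[3] Gallager, R.G. (1968). *Information Theory and Reliable Communication*, Wiley, New York.

[4] Harremoës, P. (2017). "Entropy on spin factors", arXiv:1707.03222.

[5] Kemperman, J.H.B. (1974). "On the Shannon capacity of an arbitrary channel", Indagationes Mathematicae (Proceedings), 77, pp. 101-115.

[6] Lacoste-Julien, S., Jaggi, M., Schmidt, M. and Pletscher, P. (2012). "Block-coordinate Frank-Wolfe optimization for structural SVMs", arXiv:1207.4747.

[7] Meister, B. and Oettli, W. (1967). "On the capacity of a discrete, constant channel", Inform. Control, 11, pp. 341-351.

[8] Polyanskiy, Y. and Wu, Y. (2016). *Lecture Notes on Information Theory*, MIT course 6.441, MIT OpenCourseWare.

[9] Shannon, C.E. (1948). "A mathematical theory of communication", Bell Syst. Tech. J., 27, pp. 379-423 and 623-656.
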